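# The Round–Query Tradeoffs of Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which tradeoffs between rounds and queries can occur when searching for a local minimum on a graph. A family of graphs has *profile* $(\alpha_t)_{t\ge1}$ if its $t$-round query complexity is $n^{\alpha_t+o(1)}$ for every fixed $t$. We give an explicit system of inequalities that a sequence satisfies if and only if it is the profile of a bounded-degree family. The answer is the same for deterministic and randomized algorithms. The inequalities come from a conversion of any $t$-round algorithm into a $T$-round algorithm, which is optimal for bounded degree.

We also determine, with no restriction on degree, which rounds can be useful. The exponent can drop exactly at rounds $t_1<t_2<\cdots$ if and only if $t_k\le 3t_{k-1}$ for all $k$, where $t_0=1$. For bounded degree, the constant $3$ becomes $2$. For example, there are graphs of maximum degree six on which the $t$-th round saves a polynomial factor exactly when $t$ is prime.

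## 1 Introduction

Local search is a basic method of optimization. In its query version, an algorithm knows a graph $G$ and evaluates a hidden function $f$ at vertices of its choice, until it can name a vertex with no better neighbor. When evaluations are slow, they are run in parallel batches called rounds. One then has to decide whether another round is worth the wait.

Brânzei and Li [BL22] answered this for grids. Brânzei, Panageas, and Paparas [BPP26] considered an arbitrary connected graph with $n$ vertices, separation number $s$, and maximum degree $\Delta$. They placed its $t$-round complexity between $\Omega(tn^{1/t}-t)$ and $O(tn^{1/t}(s\Delta)^{1-1/t})$.

These bounds treat each $t$ separately. They do not say how the complexities of one graph for different values of $t$ are related. Must additional rounds have diminishing returns? If several extra rounds bring nothing, can the next one help? We study the general form of these questions:

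> *Which functions of $t$ arise as the $t$-round query complexity of local search?*

### 1.1 Examples

**Trees, Grids, and Expanders.** For fixed $t$, the exponent of $n$ is $1/t$ on bounded-degree trees [BPP26]. It is $(d^t-d^{t-1})/(d^t-1)$ on grids of dimension $d\ge 2$ [BL22], and $1$ on expanders (Lemmas 6 and 7 below). All three sequences are convex, so returns diminish.

**A Hierarchy of Cliques.** Here is an informal example of different behavior. Take an $m$-clique, join each of its vertices to a private $m$-clique, and continue until there are four levels. Four rounds can treat one level each, with $O(m)$ queries. Two rounds can treat two levels each, with $O(m^2)$ queries. With three rounds, some round still has to treat two levels. This suggests the exponents $1,\frac12,\frac12,\frac14$. Corollary 1 shows that they occur even with bounded degree.

### 1.2 Model

Throughout, $G=(V,E)$ is connected and has $n\ge2$ vertices. A query to $v$ returns $f(v)$, where $f:V\to\mathbb R$ is unknown. The algorithm must output a vertex $v$ with $f(v)\le f(u)$ for every neighbor $u$. A $t$-round algorithm submits $t$ batches of queries, possibly empty, each chosen after seeing the answers to the earlier ones.

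**Query Complexity.** Let $D_t$ be the least worst-case total number of queries of a deterministic $t$-round algorithm on $G$. Let $R_t$ be the same quantity for randomized algorithms that succeed with probability at least $9/10$ on every input.

**Graph Features.** We write $\Delta$ for the maximum degree and $\tau$ for the treewidth plus one. The separation number is $\Theta(\tau)$ [DN19].

**Profiles.** A *family* is a sequence of connected graphs with $n\to\infty$. It has *profile* $(\alpha_t)$ if $D_t=n^{\alpha_t+o(1)}$ for every fixed $t$. By a diagonal argument, every family has a subsequence with a profile. Lemmas 1 and 6 give $R_t\le D_t=O(t^3R_t\log n)$, so using $R_t$ defines the same profile.

Every profile satisfies $1=\alpha_1\ge\alpha_2\ge\cdots\ge0$. For any such sequence we write
$$\sigma=\lim_{t\to\infty}\alpha_t,\qquad \beta_t=\alpha_t-\sigma .$$
Round $t\ge2$ is *useful* if $\alpha_t<\alpha_{t-1}$. In statements about families, hidden constants may depend on $t$ and on the profile.

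### 1.3 Our Results

Our first result changes the number of rounds of an arbitrary algorithm. A *schedule from $t$ to $T$* is a list of pairs of positive integers $(j_1,i_1),\dots,(j_h,i_h)$ with $\sum_kj_k=t$ and $\sum_ki_k=T$. The pair $(j,i)$ replaces $j$ consecutive old rounds by $i$ new ones.

**Theorem 1.** *For every connected graph and every schedule from $t$ to $T$,*
$$D_T\le 1+\sum_{k=1}^h i_k\,(\tau\Delta)^{1-1/i_k}\,(D_t+1)^{j_k/i_k}.$$

The case $t=1$ is the upper bound of [BPP26], up to a constant factor. The case $T=1$ gives the deterministic version of their $\Omega(n^{1/t})$ lower bound for fixed $t$. For bounded degree and all fixed $t$ and $T$, the best schedule is optimal up to a constant factor (Remark 1).

Our main result says that, for bounded degree, Theorem 1 is the only constraint on the tradeoff.

**Theorem 2.** *Let $1=\alpha_1\ge\alpha_2\ge\cdots\ge0$ be real numbers with limit $\sigma$. The following are equivalent.*

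*(a) The sequence is the profile of a family with $\Delta=n^{o(1)}$.*

*(b) For all $t,T\ge1$ and every schedule from $t$ to $T$,*
$$\alpha_T-\sigma\le\max_k\frac{j_k\alpha_t-\sigma}{i_k}.\tag{1}$$

*(c) There is a single family of maximum degree at most $6$ with $D_t=\Theta(n^{\alpha_t})$ for every fixed $t$.*

**Corollary 1.**

*(a) Condition (1) implies $\beta_{kt}\le\beta_t/k$ for all $k,t\ge1$. When $\sigma\ge1/2$, the two conditions are equivalent.*

*(b) For every integer $M\ge1$, the sequence $\alpha_t=\lceil M/t\rceil/M$ is the profile of a bounded-degree family.*

Taking $M=2r$ gives graphs whose complexity is $\Theta(n^{1/r})$ for every number of rounds from $r$ to $2r-1$. One more round reduces it to its square root.

The last theorem describes the possible sets of useful rounds, including for graphs of unbounded degree.

**Theorem 3.** *Let $1=t_0<t_1<t_2<\cdots$ be a finite or infinite list of integers.*

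*(a) Some family has exactly $t_1,t_2,\dots$ as its useful rounds if and only if $t_k\le3t_{k-1}$ for all $k\geq 1$.*

*(b) Some bounded-degree family does so if and only if $t_k\le2t_{k-1}$ for all $k\geq 1$.*

So if tripling the number of rounds does not improve the exponent, no constant number of rounds will. The example with primes in the abstract follows from (b) and Bertrand's postulate.

To prove Theorem 2, we build for each $T$ a binary tree with expanders placed on some of its levels. This graph has exponent $\alpha_T$ in $T$ rounds. For any $t$, a greedy strategy either searches it in $t$ rounds with exponent $\alpha_t$, or produces a schedule that violates (1). Joining these graphs realizes the whole profile.

We do not determine the full set of profiles for unbounded degree, and we do not classify tradeoffs when $t$ grows with $n$.

## 2 Related Work

**Fully Adaptive Local Search.** Aldous [Ald83] analyzed randomized local search on the hypercube. Aaronson [Aar06] and Zhang [Zha09] sharpened his lower bound and treated grids. Llewellyn, Tovey, and Trick [LTT89] described deterministic local search through a separation game, and the game in Section 3.1 is a batched version of that idea. For general graphs, Santha and Szegedy [SS04] and Brânzei, Choo, and Recker [BCR24] proved bounds in terms of the separation number.

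**Local Search in Rounds.** The closest works are [BL22] and [BPP26]. Lemma 4(a) applies the separator algorithm of [BPP26] to a marked set of vertices. Lemma 6 combines their Signature Lemma with an idea from [BL22]: a descending path whose later pieces avoid the earlier queries. To our knowledge, neither the optimal conversion between two numbers of rounds nor the set of possible tradeoffs has been studied before.

**Graph Decompositions.** Dvořák and Wood [DW22] showed that every graph has a partition into parts of size at most $\tau^{1-1/t}n^{1/t}$ whose quotient has treedepth at most $t$. This is a combinatorial counterpart of the case of Theorem 1 that starts from one round. They also proved tight bounds for such partitions of grids. To handle randomized algorithms we use region growing, due to Leighton and Rao [LR99] and Garg, Vazirani, and Yannakakis [GVY96].

**Hierarchy Theorems.** Canonne and Gur [CG17] showed that each additional round can help in property testing. Chang and Pettie [CP17] studied which round complexities are possible in distributed computing. Our question is in a similar spirit, but the problem is fixed and only the graph varies.

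## 3 Algorithms

We first describe local search in rounds as a game. We then show how to merge and split its moves.

### 3.1 The Search Game

**Definition 1.** A *position* is a pair $(v,U)$ with $v\notin U$ such that $G[U\cup\{v\}]$ is connected. We call $U$ its *territory*. Write $(v',U')\preceq(v,U)$ if $U'\subseteq U$ and $v'\in U\cup\{v\}$. This relation is transitive.

Hider chooses the initial position. In a *move* at $(v,U)$, Searcher selects a set $S\subseteq U$. Hider then *replies* with any position $(v',U')\preceq(v,U)$ such that $U'\cap S=\emptyset$. The *size* of the move is $|S|$. Searcher wins when the territory is empty. Let $w_t$ be the least $q$ for which she can always win within $t$ moves of size at most $q$.

When we tell Searcher to select a set, we mean its intersection with the current territory. Fix a move $S$ at $(v,U)$. For $x\in S\cup\{v\}$, let $U_x$ be the union of the components of $G[U\setminus S]$ that contain a neighbor of $x$. We use three facts.

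- **(F1)** *Each $(x,U_x)$ is a reply, and every reply is $\preceq(x,U_x)$ for some $x$.* The first claim is immediate. For a reply $(v',U')$ with $v'\in S\cup\{v\}$, take $x=v'$. For any other reply, $U'\cup\{v'\}$ lies in one component of $G[U\setminus S]$, and that component has a neighbor $x\in S\cup\{v\}$.
- **(F2)** *Every nonempty connected set $C\subseteq U\setminus S$ is the territory of a reply.* Take $v'$ to be a neighbor of $C$ in $(U\cup\{v\})\setminus C$.
- **(F3)** *A territory has at most $\Delta$ components.* Each component contains a neighbor of $v$.

By (F2), we have $w_1=n-1$.

**Lemma 1.** *If Searcher wins in $t$ moves of sizes at most $q_1,\dots,q_t$, then $D_t\le1+\sum_rq_r$. In particular, $D_t\le tw_t+1$.*

*Proof.* Start at $(v,V\setminus\{v\})$ for any vertex $v$, and add $v$ to the first batch. In each round, query Searcher's set $S$, let $x$ minimize $f$ on $S\cup\{v\}$, and continue from $(x,U_x)$.

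After each round, the vertex $v$ of the current position $(v,U)$ has the least value seen so far. We claim also that every vertex outside $U$ with a neighbor in $U\cup\{v\}$ has been queried. Initially the only such vertex is $v$. For the inductive step, let $y\notin U_x$ have a neighbor in $U_x\cup\{x\}$. Then $y\notin U\setminus S$, by the definition of $U_x$. So either $y\in S$, or $y\notin U$ and the claim for $(v,U)$ applies.

When $U=\emptyset$, all neighbors of $v$ have been queried, so $v$ is a local minimum. ∎

### 3.2 Merging and Splitting Moves

We need a standard weighted form of the Shattering Lemma. Its proof is in Appendix A.

**Lemma 2 (Shattering).** *For every $X\subseteq V$ and real $K>0$, there is a set $S$ with $|S|\le\tau|X|/K$ such that each component of $G-S$ contains at most $K$ vertices of $X$.*

Fix $q$. Call a position *$r$-winning* if Searcher can win from it within $r$ moves of size at most $q$.

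**Lemma 3 (Merging).** *Let $(v,U)$ be $r$-winning and let $0\le j\le r$. There is a set $X\subseteq U$ with $|X|\le(q+1)^j-1$ such that every position $(v',U')\preceq(v,U)$ with $U'\cap X=\emptyset$ is $(r-j)$-winning.*

*Proof.* We use induction on $j$. For $j=0$ take $X=\emptyset$. The claim is clear if $r=0$. If $r\ge 1$, let $S$ be a winning move at $(v,U)$. Every reply to $S\cap U'$ at $(v',U')$ is also a reply to $S$ at $(v,U)$, so $(v',U')$ is $r$-winning.

For $j\ge1$, again let $S$ be a winning move. The at most $q+1$ positions $(x,U_x)$ are $(r-1)$-winning. Apply the induction hypothesis to each of them with $j-1$, and let $X$ be the union of $S$ and the resulting sets. By (F1), $X$ has the required property. Its size is at most $q+(q+1)\big((q+1)^{j-1}-1\big)=(q+1)^j-1$. ∎

**Lemma 4 (Splitting).** *Let $X\subseteq V$ and $|X|\le M$, where $M>0$. From any position, Searcher can make the territory disjoint from $X$*

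*(a) in $i$ moves of size at most $(\tau\Delta)^{1-1/i}M^{1/i}$, for any $i\ge1$;*

*(b) in three moves of size at most $\max\{\Delta,\sqrt{\tau M}\}$.*

*Proof.* **Part (a).** Let $b=(M/(\tau\Delta))^{1/i}$, so the permitted size is $\tau\Delta b$. For $r\le i-1$, we keep $|X\cap U|\le M/b^r$ after $r$ moves. In move $r\le i-1$, Searcher selects the set given by Lemma 2 for $X\cap U$ and $K=M/(\Delta b^r)$. Its size is at most $\tau\Delta b$. By (F3), the new territory contains at most $\Delta K=M/b^r$ vertices of $X$. In move $i$ she selects $X\cap U$, which has size at most $M/b^{i-1}=\tau\Delta b$.

**Part (b).** Searcher first selects the set $S$ given by Lemma 2 with $K=\sqrt{\tau M}$. At the resulting position $(v,U)$, she selects the neighbors of $v$. If the reply $(v',U')$ has $v'=v$, then $U'$ is empty. Otherwise $U'\cup\{v'\}$ is a connected subset of $U$, so it lies in one component of $G-S$. In her third move she selects the at most $K$ vertices of $X\cap U'$. ∎

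### 3.3 From $t$ Rounds to $T$ Rounds

As a warm-up, suppose two moves of size $q$ suffice. Merging gives a single move of size less than $(q+1)^2$. Splitting that move gives three moves of size at most $(\tau\Delta(q+1))^{2/3}$. The general algorithm does this once for each pair of the schedule.

**Algorithm 1.** Let $q=w_t$. For $k=1,\dots,h$:

1. Apply Lemma 3 to the current position with $j=j_k$, obtaining a set $X$. This uses no move.
2. Make the territory disjoint from $X$ in $i_k$ moves, using Lemma 4(a) with $M=(q+1)^{j_k}$.

*Proof of Theorem 1.*

**Correctness.** The initial position is $t$-winning. By Lemma 3 and the transitivity of $\preceq$, the position after iteration $k$ is $(t-j_1-\dots-j_k)$-winning. The territory is therefore empty after $\sum_ki_k=T$ moves.

**Query Complexity Analysis.** Iteration $k$ makes $i_k$ moves of size at most $(\tau\Delta)^{1-1/i_k}(w_t+1)^{j_k/i_k}$. Lemma 6 below gives $w_t\le D_t$, and Lemma 1 completes the proof. ∎

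## 4 Lower Bounds

### 4.1 From Algorithms to Strategies

We first show that algorithms cannot do much better than Searcher. For randomized algorithms we use the following form of region growing, proved in Appendix A. The weight of a path is the total weight of its vertices.

**Lemma 5.** *Let $p:V\to\mathbb R_{\ge0}$ have total weight $W$, and let $\varepsilon>0$. There is a set $S$ with $|S|\le4W\ln(n+1)/\varepsilon$ such that any two vertices, equal or not, in the same component of $G-S$ are joined by a path of weight at most $\varepsilon$.*

**Lemma 6.** *For every $t\ge1$, we have $w_t\le D_t$ and $w_t\le10t^2R_t\ln(n+1)$.*

*Proof.* Let $\mathcal A$ be a $t$-round algorithm with at most $q$ queries and random seed $\omega$. Since $n\geq 2$, we have $q\ge 1$. Put $\varepsilon=0$ in the deterministic case and $\varepsilon=2/(5t)$ in the randomized case.

**Staircases.** Suppose $v$ is the only local minimum of a function $g$, and $v=u_0,u_1,\dots,u_k$ is a path. To *extend $g$ along the path*, change the value at each $u_i$ to $g(v)-i$. No value increases, since $v$ was the global minimum. So each vertex off the path still has a strictly lower neighbor, and $u_k$ is the only local minimum of the new function.

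**Searcher's Strategy.** Let $(v_r,U_r)$ be the position before move $r$. Searcher keeps a function $g_r$ whose only local minimum is $v_r$. She also keeps a subtree $\mathcal T_r$ of $G$ that is rooted at $v_r$ and contains $U_r$. She starts with $g_1=\operatorname{dist}(v_1,\cdot)$ and any such tree. She obtains $g_{r+1}$ by extending $g_r$ along the path of $\mathcal T_r$ to $v_{r+1}$.

Let $Q_r=Q_r(\omega)$ be the batch that $\mathcal A$ submits in round $r$ on input $g_r$. Let $P_r(z)$ be the set of non-root vertices on the path of $\mathcal T_r$ to $z$. Searcher maintains
$$\Pr_\omega\big[P_r(z)\cap(Q_1\cup\dots\cup Q_{r-1})\ne\emptyset\big]\le\varepsilon\quad\text{for all }z\in U_r\cup\{v_r\}.\tag{2}$$
This is trivial for $r=1$. In move $r<t$ she acts as follows.

- *Deterministic case.* She selects $Q_r$ and lets $\mathcal T_{r+1}$ be a spanning tree of $G[U_{r+1}\cup\{v_{r+1}\}]$. The new territory avoids $Q_1,\dots,Q_r$, so (2) holds.
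- *Randomized case.* The weights $p(u)=\Pr[u\in Q_1\cup\dots\cup Q_r]$ sum to at most $tq$. She selects the set $S$ from Lemma 5, of size at most $10t^2q\ln(n+1)$. She lets $\mathcal T_{r+1}$ be a shortest-path tree of $G$ from $v_{r+1}$ under $p$. Each $z\in U_{r+1}$ lies in the same component of $G-S$ as some neighbor of $v_{r+1}$. Hence $P_{r+1}(z)$ has weight at most $\varepsilon$, and (2) follows by a union bound.

Her moves depend only on the distribution of the batches, so the play does not depend on $\omega$.

**The Last Move.** For $z\in U_t\cup\{v_t\}$, let $g^z$ be the extension of $g_t$ along $\mathcal T_t$ to $z$, and put $v_{t+1}=z$. Call $(\omega,z)$ *good* if $P_r(v_{r+1})$ avoids $Q_1\cup\dots\cup Q_{r-1}$ for every $r\le t$. By (2), for each $z$ this has probability at least $1-t\varepsilon$.

For a good pair, the functions $g_r,\dots,g_t,g^z$ agree on $Q_1\cup\dots\cup Q_{r-1}$. By induction on $r$, the algorithm submits $Q_r$ in round $r$ on each of them. So on input $g^z$ it submits $Q_1,\dots,Q_t$, and its first $t-1$ rounds receive the answers of $g_t$.

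The answers in round $t$ are determined by the deepest vertex of $Q_t$ in $P_t(z)$, if there is one. They therefore take at most $q+1$ values as $z$ varies; this is the Signature Lemma of [BPP26]. Thus, for each $\omega$, the algorithm is correct on at most $q+1$ good pairs $(\omega,z)$.

In the deterministic case this gives $|U_t|\le q$. In the randomized case, averaging over $\omega$ gives $(9/10-2/5)(|U_t|+1)\le q+1$, so $|U_t|\le2q+1$. Searcher wins by selecting $U_t$. ∎

**Lemma 7.** *For every $t\ge1$, we have $\Delta\le tw_t$ and $\tau\le tw_t+1$. Hence $\max\{\Delta,\tau\}\le n^{\sigma+o(1)}$ for every family with a profile.*

*Proof.* Hider can start with a vertex $v$ of degree $\Delta$ and its neighborhood, and always reply $(v,U\setminus S)$. This gives $\Delta\le tw_t$.

Next, let $q=w_t$. If $(v,U)$ is $r$-winning, then $G[U]$ has a tree decomposition with bags of size at most $rq$. Indeed, take a winning move $S$. By (F2) and induction, each component of $G[U\setminus S]$ has a decomposition with bags of size at most $(r-1)q$. Join these and add $S$ to every bag. Taking $U=V\setminus\{v\}$ gives $\tau\le tw_t+1$.

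The last claim follows because $w_t\le D_t=n^{\alpha_t+o(1)}$ for every fixed $t$. ∎

### 4.2 The Construction and Its Properties

There is a constant $\eta>0$ such that, for every power of two $m$, some $m$-vertex graph of maximum degree at most $3$ has at least $\eta|A|$ edges leaving each set $A$ with $|A|\le m/2$. Random cubic graphs work for large $m$ [Bol88], and paths work for the finitely many other values. Fix one such *expander* for each $m$.

If $k$ vertices are deleted from it, the components of size at most $m/2$ have total size at most $3k/\eta$. So, with $\kappa=1+3/\eta$,
$$\text{a connected set of at least }m-\kappa k\text{ vertices remains.}\tag{3}$$

**Definition 2.** Let $T,\ell\ge1$ be integers and let $\beta,\sigma\ge0$ be reals, with $\beta=0$ or $\beta\ell\ge1$. For $0\le i\le T$, put
$$e_i=\lfloor i\beta\ell\rfloor,\qquad d_i=\lfloor(i\beta+\sigma)\ell\rfloor .$$
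Take the complete binary tree of depth $d_T$, and count each vertex as its own descendant. An *$i$-block* is the set of depth-$d_i$ descendants of one vertex of depth $e_i$. The graph $H(T,\beta,\sigma,\ell)$ is this tree together with an expander on each block.

By the assumption on $\beta$, any two blocks are equal or disjoint. Equal blocks receive a single expander, so the maximum degree is at most $6$.

The first lemma shows that this graph is hard in $T$ rounds.

**Lemma 8.** *If a connected graph $G$ contains $H(T,\beta,\sigma,\ell)$ and at least one more vertex, then $w_T>(2\kappa)^{-T-1}\,2^{(\beta+\sigma)\ell-1}$.*

*Proof.* Let $N=2^{(\beta+\sigma)\ell-1}$ and $\varepsilon=(2\kappa)^{-T-1}$. Suppose all moves have size at most $\varepsilon N$. Put $\delta_i=(2\kappa)^i\varepsilon$, so $\delta_i\le1/2$ for $i\le T$. Hider maintains the following invariant.

> After $i$ moves, the territory consists of all descendants of a connected subset $K$ of an $i$-block $B$, where $|K|\ge(1-\delta_i)|B|$.

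He starts with $K$ equal to the $0$-block. This territory has a neighbor outside it, which serves as $v$.

Suppose the invariant holds for some $i<T$ and Searcher selects $S$. Let $Y$ be the set of descendants of $B$ at depth $d_{i+1}$. Then $|Y|=2^{d_{i+1}-e_i}\ge N$, and $Y$ is a disjoint union of $(i+1)$-blocks. Call $y\in Y$ *spoiled* if its ancestor in $B$ is not in $K$, or if it has a descendant in $S$.

At most a $\delta_i+\varepsilon\le2\delta_i$ fraction of $Y$ is spoiled, so the same holds for some $(i+1)$-block $B'\subseteq Y$. By (3), $B'$ contains a connected set $K'$ of unspoiled vertices with $|K'|\ge(1-\delta_{i+1})|B'|$. The descendants of $K'$ form a connected subset of the territory that avoids $S$. By (F2), Hider can reply with this set.

The territory is thus nonempty after $T$ moves. ∎

The second lemma shows that, in any number of rounds, the graph is no harder than Theorem 1 forces it to be.

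**Lemma 9.** *Let $H=H(T,\beta,\sigma,\ell)$, let $t\ge1$, and let $c\ge\sigma$. Suppose every schedule from $t$ to $T$ satisfies*
$$\beta\le\max_k\,(j_kc-\sigma)/i_k .$$
*Then $V(H)$ has a partition into possibly empty layers $L_1,\dots,L_t$ such that, for every $r$, each component of $H[L_r\cup\dots\cup L_t]$ contains at most $4\cdot2^{c\ell}$ vertices of $L_r$.*

*Proof.* If $\beta=0$, then $H$ has fewer than $2\cdot2^{\sigma\ell}$ vertices, and we take $L_1=V(H)$. Assume $\beta>0$.

**The Greedy Sequence.** For $y\ge0$, define
$$\gamma(y)=\min\Big(\{y\}\cup\{i\beta:\ i\in\mathbb Z_{\ge0},\ i\beta+\sigma>y\}\Big).$$
Informally, deleting the tree down to depth $y\ell$ separates only the subtrees rooted at depth $\gamma(y)\ell$, because the remaining expanders hold smaller subtrees together.

Let $y_0=0$ and $y_r=\gamma(y_{r-1})+c$. This sequence is nondecreasing, since $\gamma(y)\ge y-\sigma$ and $c\ge\sigma$.

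**The Sequence Reaches the Leaves.** We claim that $y_t\ge T\beta+\sigma$. Suppose not. Let $r_1<\dots<r_{h-1}$ be the indices $0<r<t$ with $\gamma(y_r)<y_r$, and put $r_0=0$ and $r_h=t$. For $k<h$ we have $\gamma(y_{r_k})=I_k\beta$ for an integer $I_k$, with $I_0=0$. Put $I_h=T$. Then
$$y_{r_k}<I_k\beta+\sigma\qquad(1\le k\le h).$$
For $k<h$ this holds by the definition of $\gamma$, and for $k=h$ it is our supposition.

Set $j_k=r_k-r_{k-1}$ and $i_k=I_k-I_{k-1}$. Since $\gamma(y_r)=y_r$ for $r_{k-1}<r<r_k$, we have $y_{r_k}=I_{k-1}\beta+j_kc$. Therefore
$$0\le j_kc-\sigma<i_k\beta\qquad(1\le k\le h).$$
In particular, each $i_k$ is positive. Also $\sum_kj_k=t$ and $\sum_ki_k=T$. These pairs form a schedule that violates the hypothesis, which proves the claim.

**The Layers.** Let $L_1$ consist of the vertices of depth at most $\lfloor y_1\ell\rfloor$. For $r\ge2$, let $L_r$ consist of those with depth in $(\lfloor y_{r-1}\ell\rfloor,\lfloor y_r\ell\rfloor]$. By the claim, the layers cover $H$. Since $y_1=c$, we have $|L_1|<2\cdot2^{c\ell}$.

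Fix $r\ge2$, and put $y=y_{r-1}$ and $e=\lfloor\gamma(y)\ell\rfloor$. An $i$-block of depth greater than $\lfloor y\ell\rfloor$ has $i\beta+\sigma>y$, and hence $e_i\ge e$. So the two ends of every edge of $H[L_r\cup\dots\cup L_t]$ have the same ancestor at depth $e$. Each component therefore lies below a single vertex of depth $e$. It contains fewer than $2^{\lfloor y_r\ell\rfloor-e+1}\le2^{c\ell+2}$ vertices of $L_r$. ∎

### 4.3 Realizing a Profile

*Proof of Theorem 2.* Clearly (c) implies (a).

**(a) implies (b).** By Lemma 7, $\tau\Delta\le n^{\sigma+o(1)}$. Taking exponents in Theorem 1 gives
$$\alpha_T\le\max_k\big(\sigma(1-1/i_k)+j_k\alpha_t/i_k\big),$$
which is (1).

**(b) implies (c).** The schedule consisting of the single pair $(t,1)$ gives $\alpha_t\ge1/t>0$.

For each $\ell$, build $G_\ell$ from a path $x_1,\dots,x_\ell$ as follows. For every $T<\ell$ such that
$$H_T=H(T,\beta_T,\sigma,\ell-T)$$
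is defined, add a copy of $H_T$ and join its root to $x_T$. The graph $G_\ell$ is connected and has maximum degree at most $6$. Fix $t$.

*Lower bound.* For large $\ell$, the graph $H_t$ is present. Lemmas 6 and 8 give $D_t\ge w_t=\Omega(2^{\alpha_t\ell})$.

*Upper bound.* By (1), Lemma 9 applies to every $H_T$ with $c=\alpha_t$. Searcher first selects the path and all the first layers. This move has size at most
$$\ell+\sum_{T\ge1}4\cdot2^{\alpha_t(\ell-T)}=O(2^{\alpha_t\ell}).$$
In move $r\ge2$, she selects the $r$-th layers. At that point the territory has at most $6$ components, by (F3). Each lies in a single $H_T$ and avoids its first $r-1$ layers. So the move has size at most $24\cdot2^{\alpha_t\ell}$. She wins after $t$ moves, and Lemma 1 gives $D_t=O(2^{\alpha_t\ell})$.

For $t=1$, these bounds give $n=w_1+1=\Theta(2^\ell)$. Hence $D_t=\Theta(n^{\alpha_t})$. ∎

**Remark 1 (Theorem 1 is tight).** Fix $t$, $T$, and reals $c\ge\sigma\geq 0$. Let $\beta$ be the minimum of $\max_k(j_kc-\sigma)/i_k$ over all schedules from $t$ to $T$. Attach a pendant vertex to the root of $H(T,\beta,\sigma,\ell)$.

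This graph has $\tau=O(2^{\sigma\ell})$: give each tree vertex the bag of its descendants at distance at most $\sigma\ell+1$. As in the proof above, $D_t=O(2^{c\ell})$ and $D_T=\Omega(2^{(\sigma+\beta)\ell})$. This matches Theorem 1 with the best schedule, up to a factor depending only on $t$ and $T$.

*Proof of Corollary 1.* **Part (a).** The schedule made of $t$ copies of $(1,k)$ gives $\beta_{kt}\le\beta_t/k$.

Conversely, assume these inequalities and $\sigma\ge1/2$. Suppose a schedule violates (1), so $j_k\alpha_t-\sigma<i_k\beta_T$ for all $k$. Then $\beta_T>0$. With $K=\lfloor T/t\rfloor$, monotonicity gives $\beta_t\ge K\beta_T$. Also $\sigma\ge1-\sigma\ge\beta_T$. Hence
$$i_k\beta_T>j_k\beta_t+(j_k-1)\sigma\ge\big(j_k(K+1)-1\big)\beta_T .$$
So $i_k\ge j_k(K+1)$ for all $k$. Summing gives $T\ge t(K+1)$, a contradiction.

**Part (b).** Here $\sigma=1/M$. Put $A=\lceil M/t\rceil$ and $B=\lceil M/T\rceil-1$. A violation of (1) means $j_kA-1<i_kB$, that is, $j_kA\le i_kB$, for all $k$. Summing gives $M\le tA\le TB<M$, a contradiction. ∎

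### 4.4 Useful Rounds

With large degrees, a round may be spent only on learning which neighbor to follow, as in Lemma 4(b). The next construction shows that this can be unavoidable.

**Definition 3.** Let $b\ge2$ divide $m$. We define graphs $J_M$ for $M\ge1$, each with a distinguished $m$-clique called its *hub*. To *hang* $J_M$ from an $m$-clique, divide that clique into $b$ equal groups and join each group completely to the hub of its own copy of $J_M$. Hanging $J_0$ does nothing.

- For $M\in\{1,2\}$, the graph $J_M$ is a hub with $J_{M-1}$ hung from it.
- For $M\ge3$, the graph $J_M$ has a hub and $b$ further $m$-cliques, called *arms*. Each arm is joined to the hub by a perfect matching and has $J_{M-3}$ hung from it.

The *core* of $J_M$ is its hub together with its arms, if any. For $M\ge3$, the *column* of a hub vertex is the set of its $b$ neighbors in these arms. By induction, $J_M$ has at most $mb^M$ vertices. Its degrees are less than $3m$.

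**Lemma 10.** *Let $G$ have maximum degree at most $3m$ and contain an induced copy of $J_M$, attached to the rest of $G$ by one edge at its hub.*

*(a) Once the territory lies in this copy, Searcher can win in $\lceil M/3\rceil$ moves of size at most $m(b+1)$. She can also win in $M$ moves of size at most $3m$. Each strategy begins by selecting a fixed set, and afterwards needs only that the territory lies in the copy and avoids that set.*

*(b) If $M\ge2$, then $w_{M-1}>mb/(4M)$.*

*Proof.* **Part (a).** Suppose the territory $U$ lies in a copy of $J_M$ and avoids its core. A path between two different copies hung from the core uses at least two core vertices, while $U\cup\{v\}$ contains at most one. So $U$ is empty or lies in a single hung copy, and Searcher can continue recursively.

In the first strategy, she selects the core if $M\ge3$ and the whole copy if $M\le2$.

In the second strategy, she begins by selecting the hub, which is the whole core if $M\le2$. If $M\ge3$, she next selects the neighbors of $v$. As in Lemma 4(b), the territory is then empty or lies in a connected subset of the copy that avoids the hub. So it meets at most one arm, which she selects in a third move.

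**Part (b).** Suppose Searcher selects at most $mb/4$ vertices in total during $M-1$ moves. Call a vertex *free* if it has not yet been selected.

Hider keeps a *base* $B$, which is the hub, a column, or an arm of a copy $J$ of some $J_{M'}$. At least half of $B$ is free. Let $Z$ be $J$ if $B$ is its hub, and $J$ minus its hub otherwise. His territory consists of the vertices reachable from $B$ by paths of free vertices inside $Z$. He starts with the top hub as base, and with $v$ the outer end of the attaching edge.

Each $x\in B$ has a *successor*, which is a set of vertices equal or adjacent to $x$:

- if $B$ is a hub and $M'\ge3$, it is the column of $x$;
- if $B$ is a column, it is the arm containing $x$;
- if $B$ is an arm or the hub of a $J_2$, it is the hub hung from the group of $x$.

By Definition 3, successors exist for $M-1$ consecutive steps. In each case, the successors of the free vertices of $B$ are pairwise equal or disjoint, and they cover at least $mb/2$ vertices. So after Searcher's next move, some previously free $x\in B$ has a successor $B'$ that is at least half free. Hider takes $B'$ as his new base.

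The new territory lies in the old one and contains no selected vertex. If $B'$ is a hub or an arm, the new territory is connected, so (F2) gives a reply. If $B'$ is a column, he replies with $v'=x$. Thus he survives $M-1$ moves. ∎

*Proof of Theorem 3.*

**Necessity.** Replacing every move of a winning strategy by the three moves of Lemma 4(b) gives $w_{3t}\le\max\{\Delta,\sqrt{\tau w_t}\}$. By Lemmas 1, 6, and 7, every profile therefore satisfies
$$\beta_{3t}\le\beta_t/2 .$$
If $t_k>3t_{k-1}$, then $t=t_{k-1}$ has $\beta_{3t}=\beta_t>\beta_{t_k}\ge0$, a contradiction. For bounded degree, the same argument applies with $\beta_{2t}\le\beta_t/2$, from Theorem 2 and Corollary 1(a).

If the list is just $t_0$, expanders realize it in both parts. From now on, assume $t_1$ exists.

**Sufficiency in (b).** Let $\sigma=1/2$ and $\beta_t=\frac12\cdot4^{-k}$ for $t_k\le t<t_{k+1}$. If the list is finite, let $\beta_t=0$ from its last entry on. The assumption gives $\beta_{2t}\le\beta_t/4$ for all $t$. Hence, for every integer $a\ge 1$,
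$$\beta_{at}\le4^{-\lfloor\log_2a\rfloor}\beta_t\le\beta_t/a .$$
Corollary 1(a) and Theorem 2 give the required family.

**Sufficiency in (a).** Let $m=2^\ell$, $\varepsilon_k=1/(t_1\cdots t_k)$, and $b_k=2^{\lfloor\varepsilon_k\ell\rfloor}$. For each $k\ge1$ with $b_k\ge2$, let *piece $k$* be the graph $J_{t_k}$ with $b=b_k$. There are at most $\ell$ pieces. Join one hub vertex of each piece to its own vertex of a new $\ell$-vertex path.

Fix $t$ with $t_{k-1}\le t<t_k$. For large $\ell$, Lemma 10(b) gives $w_t\ge w_{t_k-1}=\Omega(m^{1+\varepsilon_k})$. For the upper bound, Searcher treats the pieces as follows.

- A piece $k'<k$ takes $t_{k'}\le t$ moves of size at most $3m$.
- Piece $k$ takes $\lceil t_k/3\rceil\le t_{k-1}\le t$ moves of size at most $m(b_k+1)$.
- A piece $k'>k$ has at most $mb_{k'}^{t_{k'}}\le m^{1+\varepsilon_k}$ vertices, and she selects it whole.

Her first move is the union of the path and the first moves for all pieces. Afterwards the territory lies in a single piece, because joining two pieces requires two vertices of the path. She continues with the strategy for that piece. By Lemmas 1 and 6,
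$$D_t=m^{1+\varepsilon_k+o(1)}\qquad\text{for }t_{k-1}\le t<t_k .$$

If the list is finite and $t$ is at least its last entry, every piece falls under the first case. Together with Lemma 7, this gives $D_t=m^{1+o(1)}$.

The case $t=1$ gives $n=m^{1+\varepsilon_1+o(1)}$, so the family has a profile. The numbers $\varepsilon_k$ are positive and strictly decreasing, so the useful rounds are exactly $t_1,t_2,\dots$. ∎

## Methodology

This paper was written by an AI model, Claude. The proofs have not been checked by a computer or a human referee. The only external result they use without proof is the existence of cubic expanders.

## Appendix A: Separator Lemmas

Both arguments are standard. We include them to cover the exact forms used above.

*Proof of Lemma 2.* We use induction on $|X|$ over all graphs, connected or not, that have a tree decomposition with bags of size at most $\tau$. If $|X|\le K$, take $S=\emptyset$.

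Otherwise root the decomposition. Choose a deepest node such that the union $Y$ of the bags in its subtree contains more than $K$ vertices of $X$, and let $B$ be its bag. A component of $G-B$ that meets $Y$ is covered by the bags of one child subtree, so it contains at most $K$ vertices of $X$. Apply the induction hypothesis to $G-Y$ and $X\setminus Y$, and add $B$ to the resulting set. The total size is at most $\tau+\tau(|X|-K)/K=\tau|X|/K$. ∎

*Proof of Lemma 5.* We may assume $W>0$. Put $\lambda=2\ln(n+1)/\varepsilon$. We repeat the following step until no vertex remains.

Pick a remaining vertex $c$. Let $d(u)$ be the least weight of a path from $c$ to $u$ in the remaining graph. For $0\le x\le\varepsilon/2$, define
$$B_x=\{u:d(u)\le x\},\qquad S_x=\{u:d(u)-p(u)\le x<d(u)\}.$$
The set $B_x\cup S_x$ contains $c$ and every remaining neighbor of $B_x$. Moreover,
$$\phi(x):=\frac Wn+\int_0^x|S_y|\,dy\le\frac Wn+p(B_x\cup S_x).$$
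If $|S_x|>\lambda\phi(x)$ held for all $x\in[0,\varepsilon/2]$, we would get $\phi(\varepsilon/2)>(n+1)W/n$, contradicting this bound. So choose $x$ with $|S_x|\le\lambda\phi(x)$. Add $S_x$ to $S$ and delete $B_x\cup S_x$.

There are at most $n$ steps and the deleted sets are disjoint, so $|S|\le2\lambda W$. Each component of $G-S$ lies in one of the chosen sets $B_x$. Any two vertices of that set are joined through $c$ by a walk, and hence by a path, of weight at most $\varepsilon$. ∎
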